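# Approximation thresholds for minmax relative regret multifacility location on networks with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax multifacility location problem with mutual communication, with interval interaction weights and without distance constraints. The aim is to place $p$ facilities so as to minimize the worst-case ratio of the cost to the optimal cost in hindsight. On trees this problem is polynomially solvable. For every fixed network with a cycle, with customers at arbitrary points, we give an $O(p^{3/4})$-approximation algorithm. If the network has at least two cycles, the exponent $3/4$ is optimal unless P = NP. If it has exactly one cycle, the exponent is optimal unless polynomial-size circuits approximate the closest vector problem within a polynomial factor. When the network is part of the input, the optimal exponent is $1$, unless P = NP. Without uncertainty, exponent $1/2$ is attainable on all networks.

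*Keywords:* Minmax regret optimization; Multifacility location; Approximation algorithms; Hardness of approximation

## 1. Introduction

A basic question of minmax regret optimization is how much harder a problem becomes when its coefficients are known only to lie in intervals [2,14]. For sum objectives, polynomially solvable problems often become NP-hard, although the absolute regret can be approximated within a factor of 2 [12].

For minimax objectives with uncertain weights, Averbakh [3] gave a more favourable answer. If there are $m$ weights, the relative regret can be minimized by solving $m+1$ problems without uncertainty. The first $m$ supply reference values, and the last uses weights divided by these values. Faster algorithms for several bottleneck problems were later given in [19].

This reduction needs exact reference values. One of the models in [3], the multicenter problem with mutual communication, is polynomially solvable on trees [8,9] and for special interaction patterns [7], but NP-hard in general [13]. For such a model one can only hope to approximate, and the basic question returns: can the problem with uncertainty be approximated as well as the problem without it?

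We show that it cannot, and we determine the loss. The table gives the best exponent $c$ for which a ratio $O(p^c)$ is attainable in polynomial time. Here $p$ is the number of facilities, the objective is one plus the worst-case relative regret, and there are no distance constraints.

| Network | Exponent | Assumption for optimality |
|---|---|---|
| Tree (solved exactly in [3]) | $0$ | none |
| Fixed, with exactly one cycle | $3/4$ | Assumption L (Section 2) |
| Fixed, with at least two cycles | $3/4$ | P ≠ NP |
| Part of the input | $1$ | P ≠ NP |

Without uncertainty, exponent $1/2$ is always attainable. The exponent $3/4$ has a structural cause. On a fixed network, all $m$ reference values are determined, up to a constant factor, by computable quantities and *one* number that is hard to estimate. Hedging against that number costs a further factor $p^{1/4}$. On general networks, different reference values can be hard independently of each other.

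The closest earlier work concerns the problem without uncertainty, which is a Lipschitz extension problem. Basso [4] showed that extending a map to $p$ additional points costs a factor of at most $p+1$. Haney et al. [11] gave a square-root approximation for retracting a graph to a cycle, and used grids to show that the distance lower bound yields nothing better. Brady, Guth and Manin [6] encoded lattice problems in Lipschitz maps to spheres. Our auxiliary results on the problem without uncertainty (Lemmas 2 and 4 and the encodings in Section 4) build on these ideas and on [15,18]. They are proved for completeness. The contribution of the paper is Theorems 1–3, which concern regret.

Section 2 states the problems and the results. Section 3 gives the algorithms. Sections 4 and 5 prove the lower bounds for fixed and for general networks, respectively.

## 2. Notation and general framework

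Let $G$ be a connected undirected network with positive rational edge lengths. We identify $G$ with its set of points. Let $d$ be its metric and $\Delta$ its diameter. If $G$ has a cycle, let $g$ be the length of a shortest cycle and put $\kappa=\Delta/g\ge 1/2$.

An instance has *customers* at given rational points of $G$, $p$ distinguishable *facilities*, and a set of *links*. A link joins two facilities, or a facility and a customer. A *placement* $X$ puts each facility at a point of $G$, and $f_e(X)$ is the distance between the ends of link $e$, called its *length*. When we call $G$ *fixed*, the customers are still part of the input. Equivalently, customers are at the nodes of an arbitrary subdivision of $G$.

A *scenario* $S$ gives each link a weight $w_e^S\in[w_e^-,w_e^+]$, where $0<w_e^-\le w_e^+$ are rational. Parallel links are allowed, since they can be merged by taking the largest lower bound and the largest upper bound. The *cost* of $X$ is $F(S,X)=\max_e w_e^Sf_e(X)$.

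**Problem MMC(S).** Minimize $F(S,X)$ over all placements.

Let $F^*(S)$ be the optimal value. If it is zero in one scenario, it is zero in all of them, and we exclude this trivial case. Define

$$R(X)=\max_S\frac{F(S,X)}{F^*(S)},\qquad Z(X)=\max_S\,\{F(S,X)-F^*(S)\},$$

and let $R^*$ and $Z^*$ be their minima.

**Problem ROB.** Minimize $R(X)$ over all placements.

A *$\beta$-approximation algorithm* is a deterministic polynomial algorithm that returns $X$ with $R(X)\le\beta R^*$. The worst-case relative regret is $R(X)-1$. Its minimum is zero when there is a single scenario, so a finite ratio for $R(X)-1$ would solve Problem MMC(S) exactly. This is why we use $R$. Lower bounds on the ratio for $R$ also hold for $R-1$.

**Assumption L.** Consider triples consisting of a lattice $\Lambda\subseteq\mathbb Z^n$, a vector $v\in\mathbb Z^n$ and an integer $r\ge1$, encoded in at most $N$ bits. For no constant $c$ can polynomial-size circuits distinguish the triples for which $v+\Lambda$ contains a vector of $\ell_\infty$-norm at most $r$ from those for which it contains none of norm at most $N^cr$.

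In the following theorems, $\varepsilon>0$ is an arbitrary constant.

**Theorem 1.** *Let $G$ contain a cycle.*

(a) *Problem ROB has an $O(\kappa p^{3/4})$-approximation algorithm. For fixed $G$ the ratio is $O(p^{3/4})$.*

(b) *If $G$ is fixed and has at least two cycles, there is no $p^{3/4-\varepsilon}$-approximation algorithm unless P = NP.*

(c) *If $G$ is fixed and has exactly one cycle, there is no such algorithm under Assumption L.*

**Theorem 2.** *If $G$ is part of the input, Problem ROB has an $O(p)$-approximation algorithm. It has no $p^{1-\varepsilon}$-approximation algorithm unless P = NP.*

The third theorem shows that the exponent $3/4$ is specific to *finding* a placement of small *relative* regret. Its part (b) uses the two-parameter guarantee of [10].

**Theorem 3.**

(a) *A number $V$ with $R^*\le V\le O(p)R^*$ can be computed in polynomial time. On a fixed network with at least two cycles, $O(p)$ cannot be replaced by $p^{1-\varepsilon}$ unless P = NP.*

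(b) *On a fixed network with a cycle, one can find in polynomial time a placement $X$ with $F(S,X)\le O(\sqrt p)\,(F^*(S)+Z^*)$ for all $S$.*

Let $S^0$ be the scenario with all weights at their lower bounds. Let $S_e$ be obtained from $S^0$ by raising the weight of $e$ to $w_e^+$. Put $\tau=F^*(S^0)$ and $T_e=F^*(S_e)\ge\tau$.

**Lemma 1** (Averbakh [3, Theorem 1]). *For every placement $X$,*

$$R(X)=\max_e\frac{w_e^+f_e(X)}{T_e},\qquad Z(X)=\max_e\max\{w_e^+f_e(X)-T_e,\,0\}.\tag{1}$$

Positive bounds $c_e$ on the links satisfy the *separation conditions* if $d(u,v)\le\sum_{e\in P}c_e$ for every path $P$ of links between customers $u$ and $v$. These conditions are necessary for the existence of a placement with $f_e\le c_e$ for all $e$. On a tree they are also sufficient [9]. Put $\alpha=201\lceil\sqrt p\,\rceil$.

**Lemma 2.** *On any network, given bounds that satisfy the separation conditions, a placement with $f_e\le\alpha c_e$ for all $e$ can be found in polynomial time.*

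**Proof.** See the appendix. □

Let $L(S)$ be the infimum of the numbers $\lambda>0$ for which the bounds $\lambda/w_e^S$ satisfy the separation conditions. It is computed by shortest path calculations. Lemma 2 gives a placement $X$ with

$$L(S)\le F^*(S)\le F(S,X)\le\alpha L(S).\tag{2}$$

Write $L_0=L(S^0)$ and $L_e=L(S_e)$.

**Observation 1.** *Let $\hat T_e$ be positive numbers with $u\le T_e/\hat T_e\le v$ for all $e$, and let $\hat S$ be the weight vector $(w_e^+/\hat T_e)$. The placement given by (2) for $\hat S$ satisfies $R(X)\le\alpha(v/u)R^*$.*

Indeed, (1) gives $uR(Y)\le F(\hat S,Y)\le vR(Y)$ for every placement $Y$.

## 3. Approximation algorithms

Take $\hat T_e=L_e$. By (2), Observation 1 applies with $u=1$ and $v=\alpha$, and

$$R^*\le R(X)\le F(\hat S,X)\le\alpha^2R^*.$$

This proves the upper bounds in Theorems 2 and 3(a). To do better, we show that the errors of the estimates $L_e$ have a common source.

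**Lemma 3.** *Let $G$ contain a cycle, and put $C=19+8\kappa$. For every link $e$,*

$$\max\{\tau,L_e\}\le T_e\le C\max\{\tau,L_e\}.$$

**Proof.** The first inequality is clear. For the second, put $\theta=\max\{\tau,L_e\}$. Give each link $e'$ the bound $c_{e'}=\theta/w_{e'}^-$, and let $\delta$ be the resulting shortest path distance in the graph of links. Let $X$ be optimal for $S^0$, and write $X_z$ for the position of $z$. Then $d(X_z,X_{z'})\le\delta(z,z')$ for all $z,z'$.

If the component of $e$ in the graph of links has no customer, move the whole component to one point, and we are done. Otherwise, let $\rho(z)$ be the $\delta$-distance from $z$ to the nearest customer. Write $e=xy$ with $\rho(x)\ge\rho(y)$, and put $D=f_e(X)$ and $c'=\theta/w_e^+$.

Since $\theta\ge L_e$, the customers nearest to $x$ and to $y$ are at distance at most $2\rho(x)+c'$ in $G$. Hence $D\le4\rho(x)+c'$. If $D\le2c'$, then $F(S_e,X)\le2\theta$. We may therefore assume $0<D<8\rho(x)$.

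Put $r=\min\{D/8,g/4\}$ and $s(z)=\delta(x,z)$. All customers and the vertex $y$ have $s\ge r$. Move each facility $z$ with $s(z)<r$ in two steps.

1. Move it along the shortest path towards $X_x$ until its distance from $X_x$ is at most $\max\{0,2s(z)-r\}$.
2. If $s(z)<r/2$, it is now at $X_x$. Move it a distance $D(1-2s(z)/r)$ along a fixed shortest path from $X_x$ to $X_y$.

The rule in step 1 would not move a vertex with $s\ge r$, so we may regard it as applied to all vertices. At the end, $x$ is at $X_y$, so $e$ has length zero.

Consider a link $e'=zz'$ with $s(z)<r$. Each end moves by at most $r+D$. If $c_{e'}\ge r$, the new length is therefore at most $(3+2D/r)c_{e'}$.

If $c_{e'}<r$, the shortest paths between $X_x$, $X_z$ and $X_{z'}$ have total length less than $4r\le g$. Their union is thus a tree, which we root at $X_x$. Truncation to a common depth does not increase distances in a tree, and the two depths in step 1 differ by at most $2c_{e'}$. After step 1 the length is thus at most $3c_{e'}$. Step 2 adds at most $2Dc_{e'}/r$, so the same bound holds.

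Finally, $3+2D/r\le3+2\max\{8,4\kappa\}\le C$. □

The number $\tau$ is only known to lie in $[L_0,\alpha L_0]$. The algorithm replaces it by the geometric midpoint of this interval.

**Algorithm 1.**

Begin

*Step 1.* Compute $L_0$ and all $L_e$. Put $\mu=\lceil\sqrt\alpha\,\rceil$.

*Step 2.* Put $\hat T_e=\max\{L_e,\mu L_0\}$ for each link $e$.

*Step 3.* Return the placement given by (2) for the weights $w_e^+/\hat T_e$.

End

**Proof of Theorem 1(a).** The number $\lambda=\tau/(\mu L_0)$ lies in $[1/\mu,\mu]$. For every link, $\max\{\tau,L_e\}/\hat T_e$ lies between $1$ and this same number $\lambda$. By Lemma 3, Observation 1 applies with $v/u\le C\mu$. The ratio is at most $C\mu\alpha=O(\kappa p^{3/4})$. □

**Proof of Theorem 3(b).** Let $\gamma\ge0$ be the least number for which the bounds $(CL_e+\gamma)/w_e^+$ satisfy the separation conditions. It is found by a linear program with one vector of shortest path potentials per customer.

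By Lemmas 1 and 3, a placement minimizing $Z$ satisfies $w_e^+f_e\le CL_e+C\tau+Z^*$. Hence $\gamma\le C\tau+Z^*$, and Lemma 2 gives $X$ with

$$w_e^+f_e(X)\le\alpha(2CT_e+Z^*)\quad\text{for all }e.$$

For any scenario $S$ we have $S_e\le(w_e^+/w_e^S)S$ coordinatewise, so $T_e\le(w_e^+/w_e^S)F^*(S)$. Therefore $F(S,X)\le2\alpha CF^*(S)+\alpha Z^*$. □

## 4. Lower bounds for a fixed network

A reduction cannot evaluate $R(X)$ for the placement that an algorithm returns. We instead read information from *which* links are long. We use the following theorem on membership comparable sets.

**Fact** [1,5,17]. *Let $k$ be a constant. Suppose that a polynomial algorithm maps any $k$ instances of an NP-complete problem to a vector in $\{0,1\}^k$ that differs from the vector of their answers. Then P = NP.*

### 4.1. Encoding equations by grids

Fix a point $o$ of $G$. The closed walks at $o$, up to homotopy, form the free group $\pi_1(G,o)$. A *system* $\Sigma$ is a list of equations $\omega_1\omega_2=\omega_3\omega_4$. Each letter is a variable or a constant, and each constant is a given closed walk at $o$. The trivial walk $1$ is a constant. Longer products are named by auxiliary variables, using equations $uv=w\cdot1$.

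For an integer $K\ge2$, define a graph $H(\Sigma,K)$ as follows.

- Each letter $\omega$ has a path $\omega(0),\dots,\omega(2K)$. Both ends are a customer at $o$.
- If $\omega$ is a constant, $\omega(2i)$ is a customer at fraction $i/K$ along its walk.
- Each equation has a grid on $\{0,\dots,2K\}^2$. Its bottom, right, left and top sides, directed by increasing coordinates, are identified with the paths of $\omega_1,\omega_2,\omega_3,\omega_4$, respectively.

All other vertices are facilities, and all edges are links. A link has *type 1* if its varying coordinate runs from $2i$ to $2i+1$, and *type 2* otherwise. The types agree on identified sides, and no link joins two customers.

**Lemma 4.**

(a) *Suppose that the boundary vertices of a square grid lie in order on a contractible closed walk, at most $\ell$ apart along the walk. Then the interior vertices can be placed so that all edges have length at most $2\ell$.*

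(b) *Suppose that $\Sigma$ has a solution in $\pi_1(G,o)$ in which all letters, including the constants, are walks of length at most $B$. Then for each type there is a placement in which the links of that type have length zero and all links have length at most $2B/K$.*

(c) *Let $\chi$ be a homomorphism from $\pi_1(G,o)$ to a group $\Gamma$ that kills the conjugacy class of every closed walk shorter than $\gamma$. Suppose that the constants have length at most $K\gamma/2$, and take a placement with all links shorter than $\gamma/4$. Join the ends of each link by a shortest path. Then the walks traced by the variables solve $\Sigma$ in $\Gamma$.*

**Proof.** (a) Lift the walk to the universal cover of $G$, which is a tree. The distance between two vertices along the boundary of a square grid is at most twice their distance in the grid. So the bounds $2\ell$ satisfy the separation conditions. Apply the theorem of [9] for trees and project to $G$.

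(b) Place the vertices $\omega(2i)$ evenly along the walk of $\omega$. In each grid, the vertices with two even coordinates form a coarser grid, which we fill by (a). Now put each vertex $(i,j)$ at the position of $(2\lfloor i/2\rfloor,2\lfloor j/2\rfloor)$, and do the same on the paths. This gives type 1 length zero. Rounding up does the same for type 2.

(c) The walk traced by a constant differs from its given walk by $K$ closed walks, each shorter than $\gamma$. Every unit square also traces a closed walk shorter than $\gamma$. The boundary of a grid is a product of conjugates of its unit squares, so $\chi$ kills it. □

Let $G$ be fixed and have at least two cycles. Choose two members $a,b$ of a free basis of $\pi_1(G,o)$ as constants. Let $\varphi$ be an instance of the NP-complete problem Positive 1-in-3 SAT. For each Boolean variable $i$, the system $\Sigma(\varphi)$ contains

$$x_ia=ax_i,\qquad y_ib=by_i,\qquad (x_iy_i)(ab)=(ab)(x_iy_i).\tag{3}$$

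For each clause $(i,j,k)$ it contains $x_ix_jx_k=a$.

In a free product of cyclic groups, the centralizer of a generator of a factor is the cyclic group it generates. The same holds for a product of the generators of two different factors [16, Section 4.1]. Thus (3) says that $x_i=a^u$, $y_i=b^v$ and $a^ub^v$ is a power of $ab$. Its only solutions are $(x_i,y_i)=(1,1)$ and $(a,b)$. Hence $\Sigma(\varphi)$ is solvable exactly when $\varphi$ is satisfiable, and then all letters are words of length at most two.

Closed walks shorter than $g$ are contractible. Write $H(\varphi)=H(\Sigma(\varphi),K)$. By Lemma 4, for instances of size at most $N$ there is $h=N^{O(1)}$, with $h\ge\max\{1,\Delta\}$, such that the following hold for every $K\ge\max\{2,2h/g\}$.

- **(S)** $H(\varphi)$ has at most $hK^2$ links and at most $hK^2$ facilities.
- **(Y)** If $\varphi$ is a yes-instance, then for each type some placement gives that type length zero and all links length at most $h/K$.
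- **(N)** If $\varphi$ is a no-instance, every placement has a link of length at least $g/4$.

### 4.2. Networks with at least two cycles

**Proof of Theorem 1(b).** Let $\varphi$ and $\psi$ have size at most $N$, and let $K=N^{2c}$ for a large integer constant $c$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $G$. We build an instance of Problem ROB with three parts.

1. A copy of $H(\psi)$, with all weights equal to 1.
2. A copy of $H(\varphi)$ in which each link is split into two *half-links* by a new facility, its *midpoint*. Half-links of type 1 have the interval $[1/K,K^2]$. Half-links of type 2 have the interval $[1/K,K^{5/2}]$.
3. Further links of weight 1, called *ties*, defined next.

The *home* of a customer is its position. The home of an original facility of $H(\varphi)$ is $o$. The home of a midpoint of type 2 is a point at distance at least $g/6$ from the homes of both its neighbours. One of three equally spaced points on a shortest cycle will do, since these points are at distance $g/3$ from each other. Each facility that has a home is tied to a customer there. Midpoints of type 1 have no ties.

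We first estimate the reference values. A half-link $e$ of type 2 lies on a path of at most three links between customers at distance at least $g/6$. The other links of this path are ties. Also, $e$ can be given length zero, and all other weights in $S_e$ are at most 1. Hence

$$\tau\ge\frac{g}{18K},\qquad \frac g{18}\le T_e\le\Delta\quad\text{for $e$ of type 2}.\tag{4}$$

For a half-link $e$ of type 1,

$$T_e\le h/K\ \text{ if $\psi$ is a yes-instance},\qquad T_e\ge g/4\ \text{ if $\psi$ is a no-instance}.\tag{5}$$

For the first bound, place $H(\psi)$ by (Y), put all tied facilities at home, and put the midpoint of $e$ at the other end of $e$. The remaining half-links cost at most $\Delta/K$. The second bound follows from (N).

By (4), the links of weight 1 contribute $O(K)$ to $R$ in (1), whatever the placement. Call a half-link *long* if its length is at least $g/8$. Suppose that $\varphi$ is a yes-instance. When using (Y), put each midpoint at an end of its link.

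- If $\psi$ is a yes-instance, give type 1 length zero. This shows $R^*=O(hK^{3/2})$. A placement with a long half-link of type 1 has $R=\Omega(K^3/h)$.
- If $\psi$ is a no-instance, give type 2 length zero. This shows $R^*=O(hK)$. A placement with a long half-link of type 2 has $R=\Omega(K^{5/2})$.

In both cases the gap is $\Omega(K^{3/2}/h^2)$. Since $p=O(hK^2)$, the gap exceeds $p^{3/4-\varepsilon}$ when $c$ and $N$ are large.

Now run a $p^{3/4-\varepsilon}$-approximation algorithm. If its output has no long half-link, say that the run *certifies* $\varphi$. By (N), a no-instance is never certified. Otherwise, let the run *guess* "no" for $\psi$ if a half-link of type 1 is long, and "yes" if none is. We have shown that the guess is correct whenever $\varphi$ is a yes-instance.

A certificate excludes the answer vector $(0,0)$ for $(\varphi,\psi)$. The guess "no" excludes $(1,1)$, and the guess "yes" excludes $(1,0)$. By the Fact, P = NP. □

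**Proof of the lower bound in Theorem 3(a).** Take $H(\psi)$ with weights 1 and $H(\varphi)$ with all intervals equal to $[1/K,K^2]$. Use no midpoints and no ties. Then (5) holds for every link of $H(\varphi)$.

If the answer vector is $(1,0)$, then $\tau\ge g/4$ and $R^*=O(hK)$. If it is $(0,1)$, then $R^*=\Omega(K^3/h)$. For large $c$ and $N$ this gap exceeds $p^{1-\varepsilon}$. So $V$ excludes one of the two vectors, and the Fact applies. □

### 4.3. Networks with one cycle

**Proof of Theorem 1(c).** Now $\pi_1(G,o)=\mathbb Z$, which we write additively. Let $\varphi=(\Lambda,v,r)$ be a triple as in Assumption L, with gap $K=N^{2c}$. We construct a system with properties (S), (Y) and (N).

By the Smith normal form, the condition $z\in v+\Lambda$ is a list of linear equations and congruences of polynomial size. Substitute $z_i=\sum_{j\ge0:\,2^j\le r}2^jz_{ij}$. Reduce the coefficients of each congruence modulo its modulus, and turn it into an equation with an unknown quotient.

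Expanding the coefficients in binary writes each equation as $\sum_{j=0}^{k-1}2^jA_j=0$, where the $A_j$ are affine forms with coefficients in $\{-1,0,1\}$. This is equivalent to the existence of integer carries $u_j$ with

$$A_j+u_j=2u_{j+1},\qquad u_0=u_k=0.$$

Naming partial sums gives a system of size $N^{O(1)}$ whose constants are 0 and 1.

For a yes-instance there is a solution with $z_{ij}\in\{-1,0,1\}$. Its quotients, carries and partial sums are bounded by $N^{O(1)}$. This gives (S) and (Y), with $h$ independent of $c$.

Conversely, suppose that all links are shorter than $g/4$. Lemma 4(c) gives a solution in which each $z_{ij}$ is the winding number of a walk shorter than $Kg/2$. Then $|z_{ij}|<K/2$ and $\|z\|_\infty<Kr$. This proves (N).

As in Section 4.2, a $p^{3/4-\varepsilon}$-approximation algorithm run on $(\varphi,\psi)$ either certifies $\varphi$ or guesses the answer for $\psi$. No no-instance is certified, and the guess is correct if $\varphi$ is a yes-instance. By the minimax theorem, one of the following holds for each large $N$.

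- Some distribution on instances $\psi$ leads, for every yes-instance $\varphi$, to a certificate with probability at least $1/2$.
- Some distribution on yes-instances $\varphi$ leads, for every instance $\psi$, to a guess with probability at least $1/2$.

There are fewer than $2^{N+1}$ instances. In either case, some list of $N+2$ samples therefore contains a successful sample for every relevant input. Build this list into a circuit. In the first case, accept when some run certifies the input. In the second, return the first guess obtained. These circuits contradict Assumption L. □

## 5. Lower bound for general networks

To obtain a gap of $K^2$, we need two families of reference values that depend on two unrelated formulas. Lemma 3 prevents this on a fixed network. We therefore use a network with cycles at many scales.

### 5.1. The network

Let $K\ge4$ be a power of two, and let $2^J=2K$. Join two nodes $o,o'$ by an edge of length 1. At $o'$ attach cycles $a',b'$ of length 1. At $o$ attach cycles $a,b$ of length 1 and cycles $t_0,\dots,t_J$, where $t_j$ has $2K$ edges of length $2^{-j}/(2K)$. Call this network the *skeleton*.

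For each $j<J$, attach a grid $D_j$ on $\{0,\dots,2K\}^2$ whose boundary reads $t_jt_jt_jt_{j+1}^{-1}$. Its other edges have length $2^{-j}/(2K)$. The result is the network $G$, and $\Delta\le4$. Let $W$ be the union of all $t_j$ and $D_j$.

There is a homomorphism $\chi$ from $\pi_1(G,o)$ to the free group on $a,b,t$ that fixes $a$ and $b$, sends $t_j$ to $t^{3^j}$, and kills $a'$, $b'$ and all unit squares. Indeed, filling the unit squares imposes exactly the relations $t_{j+1}=t_j^3$ on the group of the skeleton. For a closed walk $P$, let $\deg P$ be the exponent sum of $t$ in $\chi(P)$.

**Lemma 5.** *Let $P$ be a closed walk of length $\ell$, and let $0\le j\le J$.*

(a) *If $\ell<2^{-j-1}$, then $\chi(P)$ lies in the normal closure of $t^{3^{j+1}}$.*

(b) *If $\deg P\ne0$, every point of $P$ is within $2\ell$ of $o$.*

**Proof.** If $P$ misses the skeleton, it lies in the interior of one grid, and $\chi(P)=1$. Otherwise, replace each excursion into a grid by a shortest path between its ends along the boundary of that grid, taken before identification. This preserves $\chi$ and at most doubles the length. We obtain a closed walk $P'$ in the skeleton that meets $P$.

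In case (a), $P'$ is too short to go around any of $a,b,t_0,\dots,t_j$. In case (b), $P'$ passes through $o$. □

### 5.2. A facility whose mobility depends on a formula

Given a formula $\psi$, modify $\Sigma(\psi)$ as follows. Add the equations (3) for a new index $0$. Replace each clause equation by $x_ix_jx_kx_0=a$. Finally, add the constant $t_0$, a variable $z$, and the equations

$$zt_0=t_0z,\qquad (zy_0)(t_0b)=(t_0b)(zy_0).\tag{6}$$

Call the result $\Sigma'(\psi)$. In $\pi_1(G,o)$ it always has the solution with $x_0=a$, $y_0=b$, $z=t_0$ and all other $x_i,y_i$ equal to 1. If $\psi$ is satisfiable, it also has a solution with $x_0=y_0=z=1$.

Let $\Gamma=\langle a\rangle*\langle b\rangle*\langle t\mid t^3\rangle$. In $\Gamma$, equations (3) and (6) force $(z,y_0)\in\{(1,1),(t,b)\}$, by the same centralizer argument as before. If $\psi$ is unsatisfiable, every solution in $\Gamma$ has $x_0=a$, and hence $z=t$.

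Define an instance $Q(\psi)$ without uncertainty. It consists of:

- the graph $H(\Sigma'(\psi),K)$;
- a copy $W'$ of the graph $W$, whose nodes are facilities and whose edges are links, with $q$ the copy of $o$ and $t'_j$ the copy of $t_j$;
- a path $s$ of $2K$ links from the customer at $o$ to $q$;
- one more grid, for the equation $zs=st'_0$.

The new vertices in the last two items are facilities. In $W'$, the copy of an edge of length $2^{-j}/(2K)$ has weight $2^j$. All other weights are 1.

**Lemma 6.**

(a) *$Q(\psi)$ has a placement of cost $O(1/K)$.*

(b) *If $\psi$ is satisfiable, such a placement exists with $q$ at any prescribed point.*

(c) *If $\psi$ is unsatisfiable, every placement of cost less than $1/16$ puts $q$ within $1/8$ of $o$.*

**Proof.** (a) Apply Lemma 4(b) to the solution with $z=t_0$. Place $W'$ identically on $W$ and put all of $s$ at $o$. Fill the last grid by Lemma 4(a).

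(b) Use the solution with $z=1$. Put all of $W'$ at the prescribed point, and spread $s$ evenly along a shortest path to that point. Again fill the last grid by Lemma 4(a).

(c) Join the ends of each link by a shortest path. By Lemma 5(a), closed walks shorter than $1/2$ are trivial in $\Gamma$. Lemma 4(c) then gives $z=t$ in $\Gamma$. The last grid shows that $t'_0$ is conjugate to $z$ in $\Gamma$, so $\deg t'_0\equiv1\pmod3$.

Each unit square of the copy of $D_j$ traces a walk shorter than $2^{-j-2}$. By Lemma 5(a), its degree is divisible by $3^{j+2}$. Summing over the squares gives

$$\deg t'_{j+1}\equiv3\deg t'_j\pmod{3^{j+2}}.$$

By induction, $\deg t'_j\equiv3^j\pmod{3^{j+1}}$ for all $j$. In particular, $\deg t'_J\ne0$. The walk $t'_J$ passes through the position of $q$ and is shorter than $2K\cdot2^{-J}/16=1/16$. Lemma 5(b) completes the proof. □

### 5.3. The reduction

**Proof of the lower bound in Theorem 2.** Let $\varphi,\psi_1,\psi_2$ be formulas of size at most $N$. Take $Q(\psi_1)$ and $Q(\psi_2)$, with distinguished facilities $q_1$ and $q_2$.

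Build $H(\varphi)$ on the subnetwork $a'\cup b'$, with base point $o'$. Property (Y) holds with link lengths $O(1/K)$. Property (N) holds with threshold $1/4$, because collapsing the rest of $G$ to $o'$ does not increase distances.

Split the links of $H(\varphi)$ by midpoints, and give every half-link the interval $[1/K,K^2]$. Tie each original facility of $H(\varphi)$ to a customer at its home $o'$. Tie each midpoint of type $i$ to $q_i$. Ties have weight 1, and a customer's home is its position. For a half-link $e$ of type $i$ we claim that

$$T_e=O(1/K)\ \text{ if $\psi_i$ is satisfiable},\qquad T_e\ge1/16\ \text{ otherwise}.\tag{7}$$

Let $v$ be the home of the original end of $e$, so that $d(o,v)\ge1$. If $\psi_i$ is satisfiable, put $q_i$ and all midpoints of type $i$ at $v$, using Lemma 6(b). Place the other instance $Q$ by Lemma 6(a), and put the other midpoints at its distinguished facility. Put the original facilities at home. Then $e$ and all ties have length zero, and the cost is $O(1/K)$.

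If $\psi_i$ is unsatisfiable, a placement of cost less than $1/16$ under $S_e$ would put $q_i$ within $1/8$ of $o$ and within $3/16$ of $v$. This is impossible, which proves (7).

Consecutive customers on $a$ are at distance $1/K$ and are joined by two links of weight 1. Hence $\tau\ge1/(2K)$. If both instances $Q$ are placed by Lemma 6(a), the links of fixed weight therefore contribute $O(K)$ to $R$.

Suppose that the answer vector of $(\varphi,\psi_1,\psi_2)$ is $(1,1,0)$. Giving type 1 length zero shows that $R^*=O(K)$. By (7), a half-link of type 1 of length at least $1/8$ forces $R=\Omega(K^3)$. The same statements hold for the vector $(1,0,1)$ and type 2.

We have $p=O(K^2(N+\log K))$. Choose $K\in[N^c,2N^c]$ for a large constant $c$. Then the instance has polynomial size and $p^{1-\varepsilon}=o(K^2)$.

Run a $p^{1-\varepsilon}$-approximation algorithm. A half-link of length at least $1/8$ in its output excludes $(1,1,0)$ if it has type 1, and $(1,0,1)$ if it has type 2. If there is no such half-link, then $\varphi$ is satisfiable, which excludes $(0,0,0)$. By the Fact, P = NP. □

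## Appendix

**Proof of Lemma 2.** Put $k=\lceil\sqrt p\,\rceil$. We use a discrete form of Papasoglu's minimal separator argument [18], followed by an interpolation in the spirit of [15].

*A separator.* Let $U$ be a graph on at most $p$ vertices. A *center* of a vertex set is a vertex of $U$ within $2k-1$ edges of every member of the set. We find a set $M$ such that every component of $U[M]$ and of $U-M$ has a center.

Start with $M$ equal to the whole vertex set. Suppose that a component of $U[M]$ contains vertices $x,y$ more than $k$ edges apart in $U$. Then $M$ contains at least $k+1$ vertices within distance $k$ of $x$. For some $r\in\{k+1,\dots,2k\}$, at most $p/k\le k$ vertices are at distance exactly $r$ from $x$. Add these to $M$, and remove all vertices at distance less than $r$.

This decreases $|M|$. Every new component of $U-M$ has center $x$ or lies in an old component. After at most $p$ steps the process stops, and then every vertex of a component of $U[M]$ is a center of that component.

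*Rescaling.* Place each component of the graph of links that has no customer at a single point. On the remaining vertices, let $\delta$ be the shortest path distance for the lengths $c_e$. Let $\nu(x)$ be a customer nearest to $x$, and put $\rho(x)=\delta(x,\nu(x))$. The separation conditions say that $d\le\delta$ on pairs of customers.

For a link $e=xy$ between facilities, put $\ell_e=c_e/\min\{\rho(x),\rho(y)\}$. Let $\sigma$ be the shortest path distance between facilities for these links and lengths. Along a path starting at $x$, each link $e$ multiplies the sum of $\rho(x)$ and the $c$-length traversed by at most $1+\ell_e$. Hence $\delta(x,y)\le(\exp\sigma(x,y)-1)\rho(x)$, and

$$\sigma(x,y)\le\tfrac12\quad\Longrightarrow\quad\delta(x,\nu(y))\le\rho(x)+2\delta(x,y)\le3\rho(x).\tag{8}$$

*The placement.* Put $\eta=1/(12k)$. Let $U$ join two facilities whenever their $\sigma$-distance is at most $3\eta$, and find $M$ as above. Vertices within $2k$ edges of each other in $U$ satisfy the hypothesis of (8). The *anchor* of a component of $U[M]$ or $U-M$ is $\nu(y)$, where $y$ is a chosen center of it. Fix a shortest path in $G$ for each ordered pair of anchors.

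Let $A(x)$ be the anchor of the component of $x$, and put $\lambda(x)=\min\{1,\sigma(x,M)/\eta\}$. If $\lambda(x)<1$, let $A'(x)$ be the anchor of the component of a $\sigma$-nearest vertex of $M$. If $\lambda(x)\in\{0,1\}$, place $x$ at $A(x)$. Otherwise place it at fraction $\lambda(x)$ along the path from $A'(x)$ to $A(x)$.

*Link lengths.* By (8), the anchors used for $x$ are within $\delta$-distance $3\rho(x)$ of $x$. So $x$ is placed within $3\rho(x)$ of one of them, and hence within $7\rho(x)$ of $\nu(x)$. For every link $e=xy$ it follows that

$$f_e\le8\rho(x)+8\rho(y)+c_e\le16\min\{\rho(x),\rho(y)\}+9c_e.$$

If $e$ has a customer end, or if $\ell_e>\eta$, this is at most $(192k+9)c_e\le\alpha c_e$.

Now let $\ell_e\le\eta$ and $\lambda(x)\le\lambda(y)$. If $\lambda(x)=1$ or $\lambda(y)=0$, both ends are at the same anchor. Otherwise $\lambda(x)<1$ and $y\notin M$. If $x\notin M$, then $A(x)=A(y)$. If $\lambda(y)<1$, the vertices of $M$ nearest to $x$ and to $y$ are within $3\eta$ of each other, so $A'(x)=A'(y)$.

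Thus $x$ and $y$ lie on the path from $A'(x)$ to $A(y)$, at fractions $\lambda(x)$ and $\lambda(y)$. The centers defining these two anchors are within $2k$ edges of both $x$ and $y$. By (8), the path has length at most $6\min\{\rho(x),\rho(y)\}$. Therefore

$$f_e\le\frac{\ell_e}{\eta}\cdot6\min\{\rho(x),\rho(y)\}=72k\,c_e\le\alpha c_e.$$

All steps take polynomial time. □
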